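# When Does Experience Replay Need Clipping? Sharp Explosion Thresholds for Likelihood-Ratio Policy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods with experience replay reweight stored samples by likelihood ratios, and their guarantees require these ratios to be clipped or to have bounded moments. We determine when clipping is actually needed for linear Gaussian policies. Since the current policy was trained on the stored samples, a sample can steer the policy toward its own action. For any unbounded feature distribution and noisy advantage estimates, this feedback gives the ratio an infinite mean at every learning rate. The algorithm may nevertheless converge. Suppose the learning rate has order $k^{-r}$, the buffer size has order $k^\beta$ with $\beta<r/2$, and the features have tail index $p>2$. Unclipped replay almost surely tracks gradient ascent if $\beta+r(p+1)/2>1$, and almost surely takes unbounded steps if $\beta+r(p+1)/2<1$. For clipped replay the threshold is $(r+\beta)p=1$. Clipping is therefore necessary between the two thresholds, and a longer buffer makes both methods more stable. If the features have all moments, unclipped replay is stable for every $\beta<r$.

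## 1 Introduction

Experience replay lets a policy gradient method use each sample in several updates. A likelihood ratio corrects for the change of policy since the sample was drawn, and this ratio is often truncated (Ionides, 2008). Zheng, Xie and Feng (2021) analyze both the likelihood-ratio (LR) estimator and its clipped version (CLR) for policies with bounded scores. Their convergence bound, also used by Zheng et al. (2026), depends on the $L^2$ norm $w_{i,k}$ of the ratio, which they control by clipping. They point out that $w_{i,k}$ cannot be read off from a Rényi divergence, because the target policy depends on the replayed sample.

This dependence is known to cause bias (Eckman and Feng, 2018; Ying et al., 2022). Liu and Zhou (2020) and Lin, Wang and Zhou (2024) prove convergence in spite of it, the latter for a compact parameter set and occupancy measures bounded away from zero. Montenegro et al. (2025) obtain fast rates using modified weights and a bounded $\chi^2$ divergence. Döring et al. (2026) treat reuse in PPO using clipping and bounded scores. Heavy-tailed ratios have been observed in PPO (Garg et al., 2021), although the ratio of two *fixed* Gaussians of equal variance has all moments (Metelli et al., 2018). These works leave a basic question open: **when ratios are unbounded, does the algorithm need clipping, or only its analysis?**

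We answer this question for linear Gaussian policies. A sample with a large feature vector and a positive advantage pulls the policy mean toward its own action. If that action was unlikely and an update lands close to it, the sample's ratio becomes very large, and the next update throws the parameter far away. We compute how often this happens and show that chain reactions among several samples do not change the exponent.

Our contributions are as follows.

- **Non-integrability.** With unbounded features and noisy advantages, the ratio and the LR estimator have no mean, so bounds involving $w_{i,k}$ are vacuous.
- **Convergence without clipping.** We prove almost-sure rates with no projection, no bounded score and no moment condition on the ratios.
- **Sharp thresholds.** We locate the boundary between stability and explosion for both LR and CLR. The lower bounds hold for every nondegenerate problem.

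Section 2 describes the setting. Section 3 studies the moments of the ratios, Section 4 gives the thresholds, and Section 5 discusses them. Proofs are in the appendices.

## 2 Problem Description

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal F_k$ for the history up to and including sample $k$.

### 2.1 Markov Decision Process and Gaussian Policies

Consider a discounted MDP with real actions, bounded rewards and a feature map $\phi:\mathcal S\to\mathbb R^d$. The policy is $\pi_\theta(\cdot|s)=N(\langle\theta,\phi(s)\rangle,1)$. The objective $J(\theta)$ is the mean reward under the discounted occupancy measure $d^{\pi_\theta}$.

At iteration $k$ the agent draws $s_k\sim d^{\pi_{\theta_k}}$ and sets $\phi_k=\phi(s_k)$. It plays $\langle\theta_k,\phi_k\rangle+z_k$, where $z_k\sim N(0,1)$ is independent of $\phi_k$, and stores an advantage estimate $A_k$. Given $\mathcal F_{k-1}$, the triple $(\phi_k,z_k,A_k)$ has a law $P_{\theta_k}$ that depends only on $\theta_k$. Sampling from the occupancy measure removes Markovian noise and isolates the dependence caused by replay.

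### 2.2 Policy Gradient with Experience Replay

Let $\delta_{i,k}=\langle\phi_i,\theta_k-\theta_i\rangle$. The likelihood ratio of sample $i$ at iteration $k$ and its gradient estimate are

$$f_{i,k}=\exp\big(z_i\delta_{i,k}-\delta_{i,k}^2/2\big),\qquad g_{i,k}=f_{i,k}\,A_i\,(z_i-\delta_{i,k})\,\phi_i .$$

The LR algorithm averages over the last $B_k$ samples:

$$\theta_{k+1}=\theta_k+\eta_k\widehat\nabla J_k,\qquad \widehat\nabla J_k=\frac1{B_k}\sum_{i=k-B_k+1}^k g_{i,k}.\tag{1}$$

The CLR algorithm replaces $f_{i,k}$ by $\min\{f_{i,k},U_f\}$ in $g_{i,k}$, for a constant $U_f>1$. We use the schedules

$$\eta_k=\eta_1k^{-r},\qquad B_k=\min\{k,\lceil B_0k^\beta\rceil\},\qquad 0\le\beta<r<1,$$

with $\eta_1>0$ and $B_0\ge1$. The range $\beta<r$ is the one in which the staleness term of Zheng, Xie and Feng vanishes. Taking $B_k\equiv1$ gives on-policy policy gradient. We write $\mu_k=\eta_k/B_k$ and $w_{i,k}=(\mathbb Ef_{i,k}^2)^{1/2}$.

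### 2.3 Regularity Conditions

All constants below are uniform in $\theta$.

**A.1** We have $|A|\le U_A$ and $\mathbb E_\theta[Az\phi]=\nabla J(\theta)$. The objective $J$ is bounded and $\nabla J$ is $L$-Lipschitz.

**A.2** (Feature tails) For some $p>2$, $P_\theta(\|\phi\|>t)\le C_\phi t^{-p}$ for all $t\ge1$.

**A.3** (Nondegeneracy) There are positive constants $\nu,a_0,c_\phi,L_P$ such that:

- (i) the conditional law of $A$ given $(\phi,z)$ dominates $\nu$ times Lebesgue measure on $[0,a_0]$;
- (ii) $P_\theta(\|\phi\|>t)\ge c_\phi t^{-p}$ for all $t\ge1$;
- (iii) $\|P_\theta-P_{\theta'}\|_{TV}\le L_P\|\theta-\theta'\|$.

Bounded and Gaussian features satisfy A.2 for every $p$. Assumption A.3 is used only for negative results. Its first part says that noise can make any action look slightly better than average.

**Example 1.** Let the states be i.i.d. positive integers with $\mathbb P(s)\propto s^{-p-1}$, and let $\phi(s)=s$. The reward for action $a$ is $\mathbf 1\{s=1\}\cos a$ plus uniform noise on $[-3,3]$, and $A$ is the observed reward. Then $J(\theta)=\mathbb P(s=1)e^{-1/2}\cos\theta$, and A.1–A.3 hold with $\nu=L_P=1/6$ and $a_0=2$.

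## 3 Replaying a Sample Makes Its Ratio Non-Integrable

For a target policy chosen independently of the sample, the likelihood ratio has mean one. A single update on the sample destroys this identity.

**Theorem 1 (Non-integrability).** *Suppose A.1, A.2 and A.3(i) hold, and $\phi$ is unbounded under every $P_\theta$. For the LR algorithm, whenever $B_{k+1}\ge2$,*

$$\mathbb Ef_{k,k+1}=\infty,\qquad w_{k,k+1}=\infty,\qquad \mathbb E\|\widehat\nabla J_{k+1}\|=\infty .$$

*For $0<q<1$, every ratio satisfies $\mathbb Ef_{i,k}^q\le(1-q)^{-1/2}$.*

The theorem applies to Gaussian features, for which any two sufficiently close fixed policies have finite $\chi^2$ divergence. The infinite mean comes from a Jacobian, as in Ramer's (1974) formula for Gaussian shifts that depend on the noise. Since the LR estimator has neither a bias nor a variance, we study the algorithm along its sample paths.

## 4 Convergence Analysis of Experience Replay

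Define the tracking error over one unit of optimization time by

$$\mathcal E_k=\max_{k\le k'\le k+\lceil1/\eta_k\rceil}\Big\|\theta_{k'}-\theta_k-\sum_{j=k}^{k'-1}\eta_j\nabla J(\theta_j)\Big\| .$$

**Definition 1.** The algorithm is *stable* if $\mathcal E_k\to0$ almost surely. It is *explosive* if $\limsup_k\|\theta_{k+1}-\theta_k\|=\infty$ almost surely.

Stability is the standard hypothesis of the ODE method. If $\mathcal E_k\to0$, the iterates are bounded and the stationary points of $J$ are isolated, then $\theta_k$ converges to a stationary point (Benaïm, 1999, Sections 4–6). In Example 1 this result applies modulo $2\pi$, so stability alone gives convergence. An explosive algorithm converges with probability zero.

### 4.1 The Threshold for Unclipped Replay

Set

$$\rho=\min\{r/2,\ r-\beta\},\qquad \chi=\begin{cases}\beta+r(p+1)/2,&\beta\le r/2,\\ r+p(r-\beta),&\beta\ge r/2.\end{cases}$$

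**Theorem 2 (Stability).** *Suppose A.1 and A.2 hold and $\chi>1$. For every $0<\kappa<\min\{\rho,\chi-1\}$, the LR algorithm satisfies $\mathcal E_k=O(k^{-\kappa})$ almost surely.*

**Corollary 1.** *Under the same conditions, almost surely,*

$$\frac1K\sum_{k=1}^K\|\nabla J(\theta_k)\|^2=O\big(K^{-(1-r)}+K^{-2\kappa}\big).$$

*If A.2 holds for every $p$, then for all $\beta<r$ and $\epsilon>0$ the rate is $O\big(K^{-(1-r)}+K^{-r+\epsilon}+K^\epsilon(B_K/K^r)^2\big)$.*

**Theorem 3 (Explosion).** *Suppose A.1–A.3 hold, $\beta<r/2$, and $B_k\ge2$ for large $k$. For every $\lambda$ with $-r/2<\lambda<1-\chi$, the LR algorithm almost surely satisfies*

$$\|\theta_{k+1}-\theta_k\|\ge k^\lambda\quad\text{for infinitely many }k.$$

*In particular, it is explosive if $\chi<1$.*

Theorem 3 also shows that the exponent in Theorem 2 is exact near the threshold. Under its assumptions, if $1<\chi<1+r/2$, then $\limsup_k\log\mathcal E_k/\log k=1-\chi$ almost surely.

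### 4.2 Clipping Moves the Threshold

**Theorem 4 (Clipped replay).** *Suppose A.1 and A.2 hold and $\beta<r/2$. The CLR algorithm is stable if $(r+\beta)p>1$. If A.3 also holds, it is explosive if $(r+\beta)p<1$.*

The case $B_k\equiv1$ recovers the condition $rp>1$ familiar from delayed sums of independent variables (Lai, 1974). Under A.1–A.3 and $\beta<r/2$, the results combine as follows.

| Method | Stable if | Explosive if |
|---|---|---|
| LR replay | $\beta+r(p+1)/2>1$ | $\beta+r(p+1)/2<1$ |
| No replay | $rp>1$ | $rp<1$ |
| CLR replay | $(r+\beta)p>1$ | $(r+\beta)p<1$ |

For instance, take Example 1 with $2<p<3$, the learning rate $\eta_1k^{-1/2}$ and a buffer of two samples. On-policy updates and clipped replay converge almost surely. Unclipped replay almost surely fails to converge, however small $\eta_1$ is.

## 5 Discussion

**(i) The role of clipping.** An infinite $w_{i,k}$ does not imply instability, as Theorems 1 and 2 show for Gaussian features. Under heavy tails clipping does change the outcome. With a fixed buffer, the LR threshold equals the on-policy threshold for features of tail index $(p+1)/2$ in place of $p$.

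**(ii) The role of the buffer.** For $\beta<r/2$, both stable regions grow with $\beta$. A sample stops pushing once the policy mean has moved well past its action. Its largest effect is therefore one overshoot, whose size is proportional to $\eta_k/B_k$. For the same reason, clipped replay can be stable when on-policy learning is explosive.

**(iii) Scope.** We do not treat equality in the thresholds or Markovian sampling. For $r/2\le\beta<r$, Theorem 2 gives only a sufficient condition.

## References

- M. Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- L. Döring et al. (2026). An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386.
- D. Eckman and M. B. Feng (2018). Green simulation optimization using likelihood ratio estimators. *Winter Simulation Conference*.
- D. Freedman (1975). On tail probabilities for martingales. *Annals of Probability* 3.
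- S. Garg et al. (2021). On proximal policy optimization's heavy-tailed gradients. arXiv:2102.10264.
- E. Ionides (2008). Truncated importance sampling. *Journal of Computational and Graphical Statistics* 17.
- T. L. Lai (1974). Limit theorems for delayed sums. *Annals of Probability* 2.
- Y. Lin, Y. Wang and E. Zhou (2024). Reusing historical trajectories in natural policy gradient via importance sampling: convergence and convergence rate. arXiv:2403.00675.
- T. Liu and E. Zhou (2020). Simulation optimization by reusing past replications: don't be afraid of dependence. *Winter Simulation Conference*.
- A. M. Metelli, M. Papini, F. Faccio and M. Restelli (2018). Policy optimization via importance sampling. arXiv:1809.06098.
- A. Montenegro et al. (2025). Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178.
- R. Ramer (1974). On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis* 15.
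- C. Ying et al. (2022). On the reuse bias in off-policy reinforcement learning. arXiv:2209.07074.
- H. Zheng, W. Xie and M. B. Feng (2021). On the convergence of experience replay in policy optimization: characterizing bias, variance, and finite-time convergence. arXiv:2110.08902.
- H. Zheng, W. Xie, M. B. Feng and K. Choy (2026). Variance reduction based experience replay for policy optimization. arXiv:2602.05379.
- S. Zou, T. Xu and Y. Liang (2019). Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*.

## Appendix A: Proof Sketch for Theorems 2 and 3

This sketch only explains the exponent. During its stay in the buffer, a sample with feature norm $x$ shifts the policy mean at its own state by about $\eta x^2z$. It can reach its own action when $x\approx\eta^{-1/2}$, which has probability about $\eta^{p/2}$. Its ratio there is $W=e^{z^2/2}$, and the next step has length about $(\eta/B)xW$. Since $\mathbb P(W>t)\approx1/t$, a step of length one has probability about $\eta^{(p+1)/2}/B=k^{-\chi}$.

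Two points need proof. The discrete updates must land near the action often enough (Lemma 6). Also, one jump changes the ratios of the other stored samples, so chain reactions must be controlled (Lemma 4 and Appendix C.2).

## Appendix B: Preliminary Lemmas

### B.1 Notation for the Proofs

Let $K$ be a large power of two, and consider indices in $[K/2,3K]$. Put

$$\eta=K^{-r},\qquad B=B_{3K},\qquad \mu=\eta/B.$$

In this range $\eta_k\asymp\eta$ and $\mu_k\asymp\mu$, and each sample is used at most $B$ times. Fix $\epsilon>0$, small in terms of $r,\beta,p$ and the exponent being proved. Constants $C,c>0$ may depend on $\epsilon$ but not on $K$. In exponents, $O(\epsilon)$ hides a constant depending only on $p$. By the Borel–Cantelli lemma, events of probability $O(K^{-c})$ can be ignored.

Set $x_i=\max\{1,\|\phi_i\|\}$ and $W_i=e^{z_i^2/2}$, so that $z_i^2\le W_i$. Let $M_i=W_i$ for LR and $M_i=U_f(1+|z_i|)$ for CLR. Given $\mathcal F_{i-1}$, the variables $x_i$ and $W_i$ are independent, and for all $t>0$,

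$$\mathbb P(W_i\ge t)\le1/t,\qquad \mathbb Ex_i^2\le C,\qquad \mathbb E[x_i\mathbf 1\{x_i\ge t\}]\le Ct^{1-p}.\tag{2}$$

Call sample $i$ **stiff** if $\eta x_i^2W_i>K^{-\epsilon}$. By (2), this has conditional probability at most $C\eta K^\epsilon$.

### B.2 Bounds for Samples

**Lemma 1.** *For both algorithms:*

- *(a) $\|g_{i,k}-g_{i,i}\|\le U_Ax_i^2W_i\|\theta_k-\theta_i\|$.*
- *(b) $\|g_{i,k}\|\le U_Ax_i\min\{W_i,M_i\}$.*
- *(c) Suppose $|z_i|\le\log K$. Then $\|g_{i,k}\|\le Cx_i\log K$ if $|\delta_{i,k}|\le1/\log K$, and $\|g_{i,k}\|\le x_i/K$ if $|\delta_{i,k}|\ge\log^2K$.*

*Proof.* With $u=z_i-\delta_{i,k}$ we have $f_{i,k}=W_ie^{-u^2/2}$. The function $W_iue^{-u^2/2}$ and its derivative are bounded by $W_i$ in absolute value. Where clipping is active, the derivative is $U_f\le W_i$. This proves (a) and the bound by $W_i$ in (b).

The clipped function is at most $U_f(1+|z_i|)$ in absolute value for $|u|\le1+|z_i|$. For larger $|u|$, the quantity $W_i|u|e^{-u^2/2}$ is decreasing in $|u|$ and at most $1+|z_i|$. This completes (b). For (c), use $f_{i,k}\le e$ in the first case and $f_{i,k}\le e^{-\delta_{i,k}^2/4}$ in the second. ∎

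**Lemma 2.** *There is a constant $m$ such that the following event $\mathcal G$ has probability $1-O(1/K)$.*

- *(i) Every sample satisfies $|z_i|\le\log K$ and $x_iW_i\le K^3$.*
- *(ii) Any $\lceil B\log K\rceil$ consecutive samples include at most $m$ stiff ones. Any $N$ consecutive samples include at most $K^{2\epsilon}(1+\eta N)$ stiff ones.*
- *(iii) Summing over the non-stiff members of any $N$ consecutive samples,*

$$\eta\sum x_i^2W_i\le(\eta N+K^{-\epsilon})\log^2K,\qquad \eta\sum x_i|z_i|\le(\eta N+K^{-\epsilon/2}\sqrt\eta)\log^2K .$$

*Proof.* Part (i) follows from the Gaussian tail, (2) and a union bound. The first claim of (ii) fails with probability at most $3K(C\eta BK^\epsilon\log K)^{m+1}$. This is $O(1/K)$ for large $m$, because $\beta<r$.

For the rest, let $X_i\in[0,h]$ be adapted, with conditional means summing to at most $S$. The inequality $e^t\le1+2t$ on $[0,1]$ gives

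$$\mathbb P\Big(\sum X_i>2S+10h\log K\Big)\le K^{-10}.$$

Apply this to each of the $O(K^2)$ runs of consecutive samples, with three choices of $X_i$:

- the indicator of stiffness, with $h=1$ and mean at most $C\eta K^\epsilon$;
- $\eta x_i^2W_i\mathbf 1\{\text{not stiff}\}$, with $h=K^{-\epsilon}$ and mean at most $C\eta\log K$ by (2);
- $\eta x_i|z_i|\mathbf 1\{\text{not stiff}\}$, with $h=K^{-\epsilon/2}\sqrt\eta$ and mean at most $C\eta$. ∎

Let $\sigma=(2\eta B+K^{-\epsilon/2}\sqrt\eta)\log^2K$. Then $\sigma\le K^{-\rho+\epsilon}$, and $\sigma\le K^{-\epsilon/3}\sqrt\eta$ when $\beta<r/2$. Call a set of non-stiff samples **mild** if

$$\eta\sum x_i^2W_i\le K^{-\epsilon/2}\qquad\text{and}\qquad\eta\sum x_i|z_i|\le\sigma .$$

On $\mathcal G$, the non-stiff members of any $2B$ consecutive samples form a mild set. Consider any collection of uses $(i,k)$ of a mild set, all satisfying $\|\theta_k-\theta_i\|\le D$. Lemma 1(a) bounds their total contribution by

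$$\sum_{(i,k)}\mu_k\|g_{i,k}\|\le C(\sigma+K^{-\epsilon/2}D).\tag{3}$$

### B.3 Recovery and Containment

Block $l$ is the set $\{lB,\dots,(l+1)B\}$. Let $\Delta_l$ be the diameter of the iterates in this block. Its updates use only samples $i$ with $(l-1)B<i<(l+1)B$. Call the block **quiet** if none of these samples is stiff. Call it **settled** if it is the last of $q=\lceil10/\epsilon\rceil$ consecutive quiet blocks.

**Lemma 3 (Recovery).** *On $\mathcal G$, every settled block has $\Delta_l\le C\sigma$. Any $H=(2m+1)(q+1)$ consecutive blocks include a settled block.*

*Proof.* Lemmas 1(b) and 2(i) give $\Delta_l\le CK^3$ for every block. For a quiet block, (3) gives

$$\Delta_l\le C\sigma+CK^{-\epsilon/2}(\Delta_{l-1}+\Delta_l).$$

Absorb the last $\Delta_l$ into the left side and iterate $q$ times to obtain the first claim. Each stiff sample affects at most two blocks, so at most $2m$ of the $H$ blocks are not quiet. The others form at most $2m+1$ runs, one of which has length at least $q$. ∎

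From now on we consider blocks that meet $[3K/4,5K/2]$. A sample is **near** block $l$ if $(l-H)B<i<(l+1)B$. A stiff sample **threatens** a level $D>0$ if

$$K^{-\epsilon}/x_i\le D\le K^\epsilon\eta x_iM_i .\tag{4}$$

Put $D_-=K^{-\rho+2\epsilon}$, so that $\sigma=o(D_-)$ and $D_-^2\ge\eta$.

**Lemma 4 (Containment).** *Work on $\mathcal G$ and let $D\in[D_-,1]$. Suppose that no sample near block $l$ threatens $D$, or that exactly one does and it satisfies*

$$x_iD\ge K^\epsilon\qquad\text{and}\qquad\mu x_iM_i\le K^{-\epsilon}D.\tag{5}$$

*Then $\Delta_l\le2D$.*

*Proof.* Choose a settled block $l_0\in[l-H,l-1]$ and let $k_0=(l_0+1)B$. We prove by induction that $\|\theta_k-\theta_{k_0}\|\le D$ for $l_0B\le k\le(l+1)B$. Lemma 3 covers $k\le k_0$.

Assume the bound up to time $k$, and consider the updates $j=k_0,\dots,k$. Every sample used satisfies $\|\theta_j-\theta_i\|\le2D$. By (3), applied to at most $H$ blocks, the non-stiff samples contribute total length $o(D)$.

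A stiff sample that does not threaten $D$ violates one side of (4).

- If $x_iD<K^{-\epsilon}$, then $|\delta_{i,j}|\le2K^{-\epsilon}$. Lemma 1(c) bounds its contribution by $C\eta x_i\log K\le C\eta K^{-\epsilon}(\log K)/D=o(D)$.
- If $\eta x_iM_i<K^{-\epsilon}D$, Lemma 1(b) bounds its contribution by $o(D)$.

There are at most $m$ such samples. Hence all non-threatening samples together contribute total length $v=o(D)$.

Suppose a threatening sample $i\le k$ exists. Then $i\ge k_0$, since block $l_0$ is quiet, and $x_i=\|\phi_i\|$ by (5). Its cumulative contribution before update $j$ has the form $t_j\phi_i/x_i$, and $|t_j-\delta_{i,j}/x_i|\le v$.

Let $j\le k$ be its last use with $|\delta_{i,j}|\le\log^2K$. Such a use exists because $\delta_{i,i}=0$. Then $|t_j|\le v+(\log^2K)/x_i=o(D)$. Update $j$ adds at most $C\mu x_iM_i=o(D)$. By Lemma 1(c), all later uses together add at most $C\eta x_i/K\le C\mu x_iM_i=o(D)$.

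Thus $\|\theta_{k+1}-\theta_{k_0}\|=o(D)$, uniformly in $k$, $l$ and $D$. This closes the induction. ∎

Given $0<\kappa<\rho$, put $D_+=K^{-\kappa}$, and take $\epsilon$ small enough that $D_+\ge K^{2\epsilon}D_-$.

**Lemma 5 (Tracking).** *Outside an event of probability $O(1/K)$, if $\Delta_l\le2D_+$ for all blocks under consideration, then $\mathcal E_k\le K^{3\epsilon}D_+$ for all $k\in[K,2K]$.*

*Proof.* Fix $k\le k'\le k+\lceil1/\eta_k\rceil$. Let $\tilde g_i=g_{i,i}\mathbf 1\{i\text{ not stiff}\}$ and

$$S=\sum_{j=k}^{k'-1}\mu_j\sum_{i=j-B_j+1}^j\tilde g_i .$$

By Lemma 2(ii), at most $CK^{2\epsilon}$ blocks in this range are not quiet. Each contributes at most $2D_+$ to $\theta_{k'}-\theta_k$ and at most $C\sigma$ to $S$. On the quiet blocks, Lemmas 1(a) and 2(iii) bound the total difference by $CD_+\log^2K$. Therefore $\|\theta_{k'}-\theta_k-S\|\le CK^{2\epsilon}D_+$.

Write $\tilde g_i=\mathbb E[\tilde g_i|\mathcal F_{i-1}]+\zeta_i$. By A.1 and the Cauchy–Schwarz inequality, the conditional mean is within $C(\eta K^\epsilon)^{1/2}\le D_+$ of $\nabla J(\theta_i)$. When sample $i$ is used at time $j$, this gradient is within $4LD_+$ of $\nabla J(\theta_j)$. Consequently

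$$S=\sum_{j=k}^{k'-1}\eta_j\nabla J(\theta_j)+\sum_i\tau_i\zeta_i+O(D_+),$$

with $O(1/\eta)$ deterministic weights $0\le\tau_i\le C\eta$.

The martingale has increments at most $R=C\sqrt\eta$ and total conditional variance at most $V=C\eta$. Freedman's (1975) inequality bounds the probability that a coordinate exceeds $t$ in absolute value by $2\exp\{-t^2/(2V+2Rt)\}$. Take $t=\sqrt\eta\log^2K\le D_+$ and a union bound over coordinates and pairs $(k,k')$. ∎

## Appendix C: Proofs of Main Theorems

### C.1 Proof of Theorem 1

Write $\theta_{k+1}-\theta_k=\mu_kA_kz_k\phi_k+h$, where $h$ is $\mathcal F_{k-1}$-measurable. Condition on $\mathcal F_{k-1}$ and $\phi_k$, and put

$$b=\mu_k\|\phi_k\|^2,\qquad u=z_k-\delta_{k,k+1}=(1-bA_k)z_k-\langle\phi_k,h\rangle .$$

Then $f_{k,k+1}=e^{(z_k^2-u^2)/2}$. For any function $F\ge0$, assumption A.3(i) and the substitution $z_k\mapsto u$ give

$$\mathbb E[f_{k,k+1}F(u,A_k)\mid\mathcal F_{k-1},\phi_k]\ge\nu\int_0^{a_0}\frac{1}{|1-ba|}\int_{\mathbb R} F(u,a)\frac{e^{-u^2/2}}{\sqrt{2\pi}}\,du\,da .$$

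With positive probability $ba_0>1$. The right side is then infinite for both $F=1$ and $F=|au|$. So $f_{k,k+1}$ and $\|g_{k,k+1}\|$ have infinite conditional means.

The other terms of $\widehat\nabla J_{k+1}$ are conditionally integrable, by Lemma 1(b) for the older samples and by A.2 for the newest one. This proves the three equalities. Finally, $f_{i,k}\le W_i$ and $\mathbb EW_i^q=(1-q)^{-1/2}$. ∎

### C.2 Proof of Theorem 2

Suppose $\mathcal G$ holds and some block has $\Delta_l>2D_+$. The hypothesis of Lemma 4 then fails at every level in $[D_-,D_+]$. In particular, the intervals (4) of the stiff samples near the block cover $[D_-,D_+]$. Let $n\ge1$ be the number of these intervals that meet $[D_-,D_+]$. By (2), for all $\alpha,\alpha'>0$,

$$\mathbb P\big(K^{-\epsilon}/x_i\le\alpha,\ K^\epsilon\eta x_iW_i\ge\alpha'\,\big|\,\mathcal F_{i-1}\big)\le CK^{p\epsilon}\eta\,\frac{\alpha^{p-1}}{\alpha'} .\tag{6}$$

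**(i) One sample.** If $n=1$, the sample threatens $D_-$, so $x_iD_+\ge K^\epsilon$. The second condition in (5) must therefore fail at level $D_+$. This means $K^\epsilon\eta x_iW_i>BD_+$. By (6), the probability that such a sample exists is at most

$$K^{1+O(\epsilon)}\,\eta\,\frac{D_-^{p-1}}{D_+}\cdot\frac1B .\tag{7}$$

**(ii) Several samples.** If $n\ge2$, let $[\alpha_i,\alpha_i']$ be the intersections of their intervals with $[D_-,D_+]$. Since these cover the range, $\prod_i\alpha_i/\alpha_i'\le D_-/D_+$. One of the $\alpha_i$ equals $D_-$, all are at most one, and $p>2$. Hence

$$\prod_i\frac{\alpha_i^{p-1}}{\alpha_i'}\le\frac{D_-^{p-1}}{D_+}.$$

Round each $\alpha_i$ up and each $\alpha_i'$ down to a power of two. This costs a factor $C^n$ in the product and leaves at most $(C\log^2K)^n$ choices of endpoints. The indices of the samples can be chosen in at most $3K(B\log K)^{n-1}$ ways. Applying (6) successively in time order bounds the probability of this case by

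$$K^{1+O(\epsilon)}\eta\frac{D_-^{p-1}}{D_+}\sum_{n\ge2}\big(CK^{p\epsilon}\eta B\log^3K\big)^{n-1}\le K^{1+O(\epsilon)}\,\eta\,\frac{D_-^{p-1}}{D_+}\cdot\eta B .\tag{8}$$

Since $\chi=r+(p-1)\rho+\min\{\beta,r-\beta\}$, the sum of (7) and (8) is $K^{1-\chi+\kappa+O(\epsilon)}$. The exponent is negative for small $\epsilon$. Lemma 5 now gives $\mathcal E_k=O(k^{-\kappa+3\epsilon})$ almost surely. Starting from a slightly larger admissible $\kappa$ proves the theorem. ∎

### C.3 Proof of Corollary 1

Take $k$ large and $k'=k+\lceil1/\eta_k\rceil$, so that $\sum_{j=k}^{k'-1}\eta_j\in[1/2,2]$. Put

$$v_j=\nabla J(\theta_j),\qquad \Sigma=\sum_{j=k}^{k'-1}\eta_j\|v_j\|^2,\qquad y_j=\theta_k+\sum_{i=k}^{j-1}\eta_iv_i .$$

Then $\|y_j-\theta_j\|\le\mathcal E_k$. Smoothness gives $J(y_{j+1})-J(y_j)\ge\eta_j(\|v_j\|^2/2-L^2\mathcal E_k^2)$.

Some $j$ in the window has $\|v_j\|\le\sqrt{2\Sigma}$, and $\|y_{k'}-\theta_j\|\le\sqrt{2\Sigma}+\mathcal E_k$. Hence $\|\nabla J(y_{k'})\|\le C(\sqrt\Sigma+\mathcal E_k)$, and

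$$J(\theta_{k'})-J(\theta_k)\ge\Sigma/2-C\mathcal E_k\sqrt\Sigma-C\mathcal E_k^2\ge\Sigma/4-C'\mathcal E_k^2 .$$

Cover $[K,2K]$ by $O(K^{1-r})$ consecutive windows and add these inequalities. Since $J$ is bounded, $\sum_{k=K}^{2K}\|v_k\|^2=O(K^r+K^{1-2\kappa})$. Summing over dyadic ranges proves the first claim. The second follows because $\chi\to\infty$ as $p\to\infty$. ∎

### C.4 Proof of Theorem 3

Since $\lambda<1-\chi$, we can choose $\omega$ with

$$\lambda+r/2+\beta<\omega<1-rp/2 .$$

Since $\lambda>-r/2$, we have $\omega>\beta$. Define $c_0>0$ by $c_0^2=(1-\beta/\omega)/2$.

Call $k\in[K,2K]$ **calm** if the preceding $B$ samples form a mild set and all satisfy $\|\theta_i-\theta_k\|\le\sqrt\eta$. This event is $\mathcal F_{k-1}$-measurable. Call a calm time a **trial** if

$$C_1\le\sqrt\eta\,\|\phi_k\|\le C_2\qquad\text{and}\qquad0\le z_k-\sqrt{2\omega\log K}\le1 .$$

Choose $C_1\ge1$ so large that every trial satisfies

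$$\mu_{k+j}a_0\|\phi_k\|^2\ge\frac{12}{c_0^2B_k}\qquad(0\le j<B_k).\tag{9}$$

By A.2 and A.3(ii), we can then choose $C_2$ so that the condition on $\phi_k$ has probability at least $c\eta^{p/2}$. The following deterministic lemma is proved in Appendix D.

**Lemma 6 (Landing).** *Let $k$ be a trial. Fix the next $B$ triples $(\phi_i,z_i,A_i)$, and suppose they form a mild set. Regard the path of (1) as a function of $a=A_k$. There is a subset of $[0,a_0]$ of measure at least $\log^{-4}K$ on which, for some $T<B_k$,*

$$\max_{0\le j\le T}\|\theta_{k+j}-\theta_k\|\le\sqrt\eta\log K\qquad\text{and}\qquad\|\theta_{k+T+1}-\theta_{k+T}\|\ge(k+T)^\lambda .$$

**(i) Each trial may succeed.** We use the frozen-policy comparison of Zou, Xu and Liang (2019), which Zheng, Xie and Feng also use. Condition on $\mathcal F_{k-1}$, $\phi_k$ and $z_k$. Run an auxiliary copy of (1) whose next $B$ triples are i.i.d. with law $P_{\theta_k}$ and independent of $A_k$. By the estimates in Lemma 2, these triples form a mild set with probability $1-o(1)$. By A.3(i), the auxiliary path satisfies the conclusion of Lemma 6 with probability at least $(1-o(1))\nu\log^{-4}K$.

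Couple the real and auxiliary triples maximally, one at a time. By A.3(iii), the probability that they first differ while the path is within $\sqrt\eta\log K$ of $\theta_k$ is at most $L_PB\sqrt\eta\log K$. This is $O(K^{-c})$ because $\beta<r/2$. So each trial produces the required jump with conditional probability at least $(\nu/2)\log^{-4}K$.

**(ii) There are many trials.** On $\mathcal G$ there are $O(K^{1-r+2\epsilon})=o(K/B)$ stiff samples, so all but $o(K/B)$ blocks are settled. Lemma 3 and $\sigma=o(\sqrt\eta)$ then show that at least $K/2$ times are calm.

At a calm time, the conditional probability $\pi_k$ of a trial is at least $K^{-rp/2-\omega-o(1)}\ge K^{-1+2c}$. Set $\pi_k=0$ at other times. The process $\exp\sum_k(\pi_k/2-\mathbf 1\{k\text{ is a trial}\})$ is a supermartingale. Thus the probability that $\mathcal G$ holds with fewer than $K^c$ trials is at most $\exp(K^c-K^{2c}/4)$.

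The sample at a trial is stiff, so the next $B$ times are not calm. Each trial is therefore resolved before the next begins. By successive conditioning, the probability that there are at least $K^c$ trials and all fail is at most $(1-(\nu/2)\log^{-4}K)^{K^c}$. These bounds are summable over dyadic $K$, which proves the theorem. ∎

### C.5 Proof of Theorem 4

**(i) Stability.** Apply Lemma 4 at the single level $D_+$. On $\mathcal G$ we have $M_i\le K^\epsilon$. A sample threatening $D_+$ therefore has $x_i\ge K^{-2\epsilon}D_+/\eta$, which implies $x_iD_+\ge K^\epsilon$.

Consequently $\Delta_l>2D_+$ requires either two such samples near block $l$, or one sample with $x_i\ge K^{-2\epsilon}D_+/\mu$. By A.2, the probability that this happens for some block is at most

$$K^{O(\epsilon)}\big(K^{1+\beta-2p(r-\kappa)}+K^{1-p(r+\beta-\kappa)}\big).$$

Since $\beta<r/2$, we have $2pr-\beta\ge p(r+\beta)>1$. Both exponents are negative for small $\kappa$ and $\epsilon<\kappa/3$, and Lemma 5 gives stability.

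**(ii) Explosion.** Choose $0<\lambda<1/p-r-\beta$. Write $\theta_{k+1}-\theta_k=\mu_kA_kz_k\phi_k+h$ with $h$ measurable with respect to $\mathcal F_{k-1}$. Suppose $|z_k|\ge1$ and $\mu_ka_0\|\phi_k\|\ge4k^\lambda$. The values of $A_k$ that give a step shorter than $k^\lambda$ then form an interval of length at most $a_0/2$.

By A.3, a step of length at least $k^\lambda$ has conditional probability at least $ck^{-p(r+\beta+\lambda)}$. These probabilities are not summable, so the conditional Borel–Cantelli lemma gives infinitely many such steps. ∎

## Appendix D: Proof of Lemma 6

Write $x=\|\phi_k\|\asymp\eta^{-1/2}$, $z=z_k\asymp\sqrt{\log K}$ and $W=W_k\ge K^\omega$. Restrict $a$ to $[\log^{-2}K,a_0]$. For $0\le j<B_k$, sample $k$ is in the buffer at time $k+j$. Define

$$u_j=z-\delta_{k,k+j},\qquad f_j=We^{-u_j^2/2},\qquad b_j=\mu_{k+j}ax^2f_j .$$

Let $h_j$ be the contribution of all other samples to update $k+j$. Then

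$$\theta_{k+j+1}-\theta_{k+j}=b_ju_j\frac{\phi_k}{x^2}+h_j,\qquad u_{j+1}=(1-b_j)u_j-\langle\phi_k,h_j\rangle .\tag{10}$$

All these quantities are smooth functions of $a$. Let $T=T(a)$ be the first $j$ with $b_j>1-1/z$, or $B_k-1$ if there is none.

**Step 1: The other samples are negligible.** As long as $\|\theta_{k+j}-\theta_k\|\le\sqrt\eta\log K$, inequality (3) for the two mild sets gives

$$x\sum_{l\le j}\|h_l\|\le K^{-\epsilon/4}.\tag{11}$$

For $j<T$ we have $0\le b_j<1$, so (10) and (11) imply $|u_{j+1}|+\sum_{l\le j}b_l|u_l|\le z+1$. Hence $\|\theta_{k+j+1}-\theta_k\|\le(z+2)/x\le\sqrt\eta\log K$. By induction, the displacement bound, (11) and $|u_j|\le z+1$ hold for all $j\le T$.

It follows from (10) that for $j<T$,

$$\log\frac{f_{j+1}}{f_j}=u_j^2\Big(b_j-\frac{b_j^2}2\Big)+e_j,\qquad \sum_{j<T}|e_j|=o(1).\tag{12}$$

In particular, $f_j\ge1/2$ for $j\le T$. For $j<T$, the inequality $b_j<1$ also gives

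$$f_j\le CB\log^2K,\qquad\text{and hence}\qquad|u_j|\ge c_0z .\tag{13}$$

**Step 2: The two endpoints.** At $a=\log^{-2}K$ we have $b_j\le Cf_j/(B\log^2K)$. Since $z^2=O(\log K)$, induction in (12) gives $f_j\le2$ and $b_j\le1/2$ for all $j<B_k$.

At $a=a_0$, inequalities (9) and (13) make the main term of (12) at least $3z^2/B_k$ for each $j<T$. Since $\log f_T\le z^2/2$, we get $T\le B_k/4<B_k-1$. Thus some $b_j$ with $j\le\lfloor B_k/4\rfloor$ exceeds $1-1/z$.

**Step 3: Sensitivity to $a$.** Let $V_j=x\max_{l\le j}\|\partial_a\theta_{k+l}\|$, so that $V_0=0$ and $|\partial_au_j|\le V_j$. Mildness and the derivative bound in the proof of Lemma 1 give $x\|\partial_ah_j\|\le\ell V_j$, where $\ell=CK^{-\epsilon/2}/B$. Differentiating (10) yields, for $j<T$,

$$V_{j+1}\le\big(1+b_j(u_j^2-1)+\ell\big)V_j+b_j|u_j|/a .$$

For $0\le b\le1$, $u^2\ge1$ and $t=b(u^2-1)$, we have $1+t\le u^2$, and so

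$$\log(1+t)\le t-\frac{t^2}{2(1+t)}\le t-\frac{t^2}{2u^2}\le u^2\Big(b-\frac{b^2}2\Big).$$

Combining these inequalities with (12) and $b_j/a\le Cf_j/B$ gives

$$\frac{V_{j+1}}{f_{j+1}}\le e^{\ell+|e_j|}\frac{V_j}{f_j}+\frac{Cz}B .$$

Thus $V_j\le Czf_j$ for $j\le T$. By (13),

$$|\partial_ab_j|\le b_j/a+b_j|u_j|V_j\le CB\log^3K\qquad(j<T).\tag{14}$$

**Step 4: One interval for each landing time.** Fix $j$ with $\lfloor B_k/4\rfloor\le j\le B_k-2$. There are at least $B_k/4$ such integers. By Step 2, the continuous function $a\mapsto\max_{l\le j}b_l(a)$ goes from at most $1/2$ to more than $1-1/z$. So there is an interval $Q_j$ on which it stays in $[1-2/z,\,1-1/z]$ and takes both endpoint values. On $Q_j$ we have $T>j$, so (14) gives

$$|Q_j|\ge\frac{c}{zB\log^3K}.$$

For $a\in Q_j$, some $l\le j$ has $1/z\le1-b_l\le2/z$. By (10), (11) and (13),

$$c_0/2\le|u_{l+1}|\le3 .$$

Therefore $b_{l+1}\ge K^{\omega-\beta-o(1)}>1$. This forces $l=j$ and $T=j+1$. The intervals $Q_j$ are consequently disjoint, and their total length is at least $\log^{-4}K$ for large $K$.

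On each $Q_j$, sample $k$ is still in the buffer at time $k+T$, and

$$\|\theta_{k+T+1}-\theta_{k+T}\|\ge\mu_{k+T}\,a\,x\,W|u_T|e^{-u_T^2/2}-\|h_T\|\ge K^{\omega-r/2-\beta-o(1)}-\sqrt\eta .$$

Since $\omega-r/2-\beta>\lambda>-r/2$, the right side exceeds $(k+T)^\lambda$ for large $K$. Step 1 supplies the displacement bound. ∎
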